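# A SQUARE-ROOT VOCABULARY LAW FOR PARALLEL MASKED SAMPLING WITH CANDIDATE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a masked model generate an arbitrary distribution in few rounds if the sampler sees its tokens before deciding which to keep? We study selectors that draw independent proposals from unmodified heads and permanently commit a subset. We count proposal rounds; the selector's own computation, which is sequential in our constructions, is not charged.

For $n$ tokens from a vocabulary of size $q$, every coherent model can be sampled exactly in $O(q\log n)$ expected rounds, and to total variation (TV) error $\varepsilon$ in $\lceil 6\sqrt q\ln(2n/\varepsilon)\rceil$ rounds. For binary tokens, $\log_2 n+2$ expected rounds suffice and the order is optimal. Choosing positions before sampling can require $\Omega(\sqrt n)$ rounds, even with randomization.

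Coherence can be dropped. For $q\le n^{1/5}$ and heads with total excess log-loss at most one in every adaptive reveal order, a selector that knows the target attains any fixed TV error in $O(\sqrt q\log^2 n)$ rounds. The square root is necessary: heads with loss at most $e^{-n^{1/3}}$ can force $\Omega(\sqrt q)$ rounds on every selector. For exact heads, we prove this converse only for selectors that stay accurate when interrupted and finished serially. Once the depth $K$ exceeds every fixed power of $q\log n$, the critical loss budget over all targets is $(1+o(1))\varepsilon\ln K$.

## 1 INTRODUCTION

A masked generative model predicts each missing token from the visible ones. Parallel decoding draws many of these tokens independently and loses the dependence among them. The standard analysis assumes that a batch is chosen before its values are drawn (Lavenant & Zanella, 2025; Chen et al., 2026). Under this rule, the structure of the target dictates the number of rounds. Even with exact heads, deterministic schedules can need polynomially or linearly many (Wen et al., 2026). Model error adds a second obstacle. Anonymous (2027) shows that, for a two-round target of noisy pairs, a vanishing error in the model can force a growing depth.

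Many decoders work in the other order. They sample a token at every masked position, inspect the draft, and keep part of it, using either confidence scores (Chang et al., 2022; Nie et al., 2025) or a separately trained critic (Lezama et al., 2022). Anonymous (2027, Theorem 12) finds that this order matters: for noisy pairs with exchangeable model error, a selector that knows the target needs only three rounds. That argument uses the product structure of the target and the symmetry of the error. It leaves a general question:

> With the heads frozen, how many rounds and how much accuracy does a sampler need if its only freedom is to discard proposals?

### 1.1 OUR RESULTS

We answer this question for arbitrary targets, up to logarithmic factors in the depth. The sequence length contributes only logarithms. The polynomial cost comes from the vocabulary.

**Main result (informal; Theorem 2).** Fix a TV accuracy $\varepsilon\in(0,1)$ and let $2\le q\le n^{1/5}$. Consider all targets and all heads whose total excess loss, in every adaptive reveal order, is at most $B$, where $e^{-n^{1/3}}\le B\le 1$. The minimax number of proposal rounds for a fully informed selector satisfies

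$$\Omega_\varepsilon\big(\sqrt q+\log n\big)\;\le\;K^*_{n,q}(B,\varepsilon)\;\le\;O_\varepsilon\big(\sqrt q\,\log^2 n\big). \tag{1}$$

The lower witness for $\sqrt q$ uses incoherent heads. With exact heads, the same target defeats every selector that can be interrupted without large error.

**Coherent models need no knowledge of the target.** Suppose the heads are the conditionals of one law $R$. A single selection rule, which consults only these heads, outputs exactly $R$ in $O(q\log n)$ expected rounds. Model error therefore reaches the output without amplification. A smoothed version comes within $\varepsilon$ of $R$ in $\lceil6\sqrt q\ln(2n/\varepsilon)\rceil$ rounds. Neither result assumes independence, symmetry, mixing, or a lower bound on probabilities.

**An exponential separation and a sharp budget.** One binary target with exact heads needs $\Theta(\log n)$ rounds with selection and $\Omega(\sqrt n)$ rounds without it. When $K$ exceeds every fixed power of $q\log n$, the largest loss that a fully informed $K$-round selector can tolerate on all targets is $(1+o(1))\varepsilon\ln K$.

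These results describe what selection can express. Our selectors evaluate conditionals one after another while deciding, so they do not by themselves reduce running time. Section 6 returns to this point.

## 2 MODEL: PROPOSAL ROUNDS AND CONDITIONAL ACCURACY

**Contexts and heads.** The target $P$ is any law on $\Sigma^n$, with $|\Sigma|=q\ge2$. A *context* $z$ assigns values to some coordinates; the others are *hidden*. It is *supported* if $P(z)>0$, and then $p_i(\cdot\mid z)$ denotes the conditional law of $X_i$. A model supplies a *head* $h_i(\cdot\mid z)$, a law on $\Sigma$, for every context and hidden coordinate. The heads are *coherent* if they equal the conditionals of one law $R$ wherever these are defined. They are *exact* if $R=P$.

**Definition 1 (Selector).** Start from the empty context. In a round at context $z$, fresh independent proposals $Y_i\sim h_i(\cdot\mid z)$ are drawn at all hidden coordinates. A selector chooses a subset, using the proposals, the past, and private randomness. The chosen proposals are committed permanently and the others are discarded. A $K$-round selector commits every coordinate within $K$ rounds on every path. We write $Q_h^\pi$ for the output law of a selector $\pi$.

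A selector cannot write a token that was not proposed in the current round, alter a head, or revise a commitment. It may know $P$ and $h$, and its computation is unrestricted. This is the enlarged interface of Anonymous (2027, Appendix K.1). A *select-first* policy is a selector that chooses its subset without looking at the current proposals.

**The loss.** A *reader* draws $X\sim P$ and reveals coordinates of $X$ one at a time. Its decisions depend only on the revealed values and on randomness independent of $X$. Define

$$\ell_i(z)=\mathrm{KL}\big(p_i(\cdot\mid z)\,\|\,h_i(\cdot\mid z)\big),\qquad D(P,h)=\sup_{\text{readers}}\ \mathbb E\sum_{\text{reveals}}\ell_i(z), \tag{2}$$

where $z$ is the context just before $i$ is revealed. Thus $D$ is the total excess log-loss, in nats, in the worst adaptive order. For coherent heads, the chain rule gives $D=\mathrm{KL}(P\|R)$, the budget used by Anonymous (2027). For incoherent heads, $D$ can exceed the training loss, which uses a uniformly random order.

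**The minimax quantities.** With the supremum taken over targets and heads, set

$$\mathcal E_{n,q}(K,B)=\sup_{D(P,h)\le B}\ \inf_{K\text{-round }\pi}\mathrm{TV}(P,Q_h^\pi). \tag{3}$$

Let $K^*_{n,q}(B,\varepsilon)$ be the least $K$ with $\mathcal E_{n,q}(K,B)\le\varepsilon$. Let $B^*_{n,q,K}(\varepsilon)$ be the supremum of the budgets $B$ satisfying the same inequality.

**Interruption.** A selector with exact heads is *$\varepsilon$-interruptible* if the following holds for every stopping time $\tau$ of its committed contexts. Stopping at $z_\tau$ and drawing the rest from $P(\cdot\mid z_\tau)$ gives a law within TV $\varepsilon$ of $P$. Unsupported contexts are completed arbitrarily. In other words, one may hand over to the serial sampler after any round.

## 3 SHALLOW EXECUTION FOR EVERY TARGET

### 3.1 WARM-UP: A REJECTION THAT CARRIES NO INFORMATION

Let $X_1$ be a fair bit, and let $X_2$ agree with it with probability $3/4$. Both first-round proposals are fair. Keep $Y_1$. Listing agreement first, the desired law of $X_2$ is now $v=(3/4,1/4)$, while $Y_2$ has law $u=(1/2,1/2)$.

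Speculative decoding accepts $Y_2$ with probability $\min\{1,v(Y_2)/u(Y_2)\}$. After a rejection it must draw from a residual law, which here forces agreement. Definition 1 does not provide that draw. Using the next round's head instead gives agreement probability $11/16$, which is wrong.

Classical rejection sampling accepts with probability $\alpha v(Y_2)/u(Y_2)$, where $\alpha=2/3$. An accepted token then has law $v$, and after a rejection the law still owed is again $v$. The position can stay masked, and the selector can move on to other positions in the same round.

The difficulty is that $\alpha$ may be arbitrarily small once other tokens have been accepted. We show that this is too rare to matter.

### 3.2 THE DEPTH LAW AND ITS WITNESSES

**Theorem 2 (Square-root vocabulary law).** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all sufficiently large $n$, all $2\le q\le n^{1/5}$, and all $e^{-n^{1/3}}\le B\le1$,*

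$$c_\varepsilon\big(\sqrt q+\ln n\big)\le K^*_{n,q}(B,\varepsilon)\le C_\varepsilon\sqrt q\,\ln^2n. \tag{4}$$

The theorem combines the four statements below. The two upper bounds hold for all $n$ and $q$.

**A universal selector.** Scan the hidden coordinates in increasing order. At coordinate $i$, let $u$ be its head at the start of the round. Let $v$ be its head given also the proposals accepted earlier in this scan. For a parameter $\eta\ge0$, put

$$\alpha=\min_{y:\,v(y)+\eta>0}\frac{u(y)+\eta}{v(y)+\eta},\qquad\text{and accept }Y_i\text{ with probability }\min\Big\{1,\frac{\alpha\,v(Y_i)}{u(Y_i)}\Big\}. \tag{5}$$

Commit the accepted proposals when the scan ends. The rule needs no memory across rounds.

**Theorem 3 (Coherent heads).** *Let the heads be the conditionals of an arbitrary law $R$ on $\Sigma^n$.*

*(a) With $\eta=0$, rule (5) outputs exactly $R$. Its number of rounds $T$ satisfies*

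$$\mathbb P(T>K)\le n(1-1/q)^K. \tag{6}$$

*In particular, $\mathbb ET\le q\ln n+q+1$. For $q=2$, $\mathbb ET\le\log_2n+2$.*

*(b) Let $\varepsilon\in(0,1)$, $\eta=\varepsilon/(2qn^2)$, and $K=\lceil6\sqrt q\ln(2n/\varepsilon)\rceil$. Run rule (5), committing all remaining proposals in round $K$. Then $\mathrm{TV}(R,Q_h^\pi)\le\varepsilon$. If $R=P$, this selector is $\varepsilon$-interruptible.*

For any target, the error is therefore $\mathrm{TV}(P,R)$ in (a) and at most $\mathrm{TV}(P,R)+\varepsilon$ in (b).

**Theorem 4 (Arbitrary heads).** *Let $\varepsilon\in(0,1)$ and $M\ge e^3$, and suppose the positive integer $K$ satisfies*

$$K\ge80\,M\sqrt q\,\ln^2(4nK/\varepsilon). \tag{7}$$

*For every target $P$ and all heads $h$, some $K$-round selector that knows $P$ satisfies*

$$\mathrm{TV}(P,Q_h^\pi)\le\varepsilon+\frac{D(P,h)}{\ln M-2}. \tag{8}$$

The loss in (8) is not multiplied by the length or the depth.

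**Theorem 5 (Vocabulary lower bound).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For all sufficiently large $n$ and all $2\le q\le n^{1/5}$, there is a target $P$ for which*

$$K\ge c_\varepsilon\sqrt{q\,\ln n/\ln q} \tag{9}$$

*holds in both of these cases.*

*(a) The heads are certain fixed heads with $D(P,h)\le e^{-n^{1/3}}$, and $\pi$ is any $K$-round selector with $\mathrm{TV}(P,Q_h^\pi)\le\varepsilon$.*

*(b) The heads are exact, and $\pi$ is any $\varepsilon$-interruptible $K$-round selector.*

**Proposition 6 (Length lower bound and separation).** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ there is a binary target on which, with exact heads, TV error at most $\varepsilon$ requires $K\ge\frac12\ln n-O_\varepsilon(1)$ for every selector. On the same target, it requires $K=\Omega_\varepsilon(\sqrt n)$ for every randomized, value-adaptive select-first policy.*

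For exact heads and any fixed vocabulary, the worst-case depth with selection is thus $\Theta(\log n)$.

## 4 TECHNICAL OVERVIEW

### 4.1 UPPER BOUND: SIMULATING A READER

**Rejections preserve the martingale.** With $\eta=0$, rule (5) behaves like a reader that tosses a coin of bias $\alpha$ and, on success, reveals $X_i$. The bias depends only on values already revealed. The output is therefore exact, and each head is a martingale along the scan. Consequently,

$$\mathbb E\,\frac1\alpha\le\sum_{y:\,u(y)>0}\frac{\mathbb E\,v(y)}{u(y)}\le q. \tag{10}$$

By Jensen's inequality, each coordinate is committed with probability at least $1/q$ in every round.

**Surprises have a finite budget.** A coordinate is hard to commit when the probability of one symbol has jumped by a large factor $\rho$ since the proposal was drawn. A martingale must balance such jumps by decreases, and probabilities that fall below $\eta$ no longer matter. We measure this with the geometric mean of the smoothed head.

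A jump by $\rho$ costs about $\rho/q$ in this potential, and it leaves a commitment probability of $1/\rho$. Since

$$\frac1\rho+\frac\rho{2q}\ge\sqrt{\frac2q}, \tag{11}$$

every round makes progress of order $q^{-1/2}$ in one way or the other. The potential has only a logarithmic range, which gives Theorem 3(b).

**Charging inaccurate heads.** A round uses all heads at one context, whereas (2) charges one head per context. Incoherent heads could concentrate their errors at the contexts where rounds start.

We prevent this in two ways. Each round ends at a memoryless time, so its last context is a typical context of the reader. Also, the reveal rate of a coordinate grows by at most a factor $1+1/M$ per round. The error in one round is then bounded by the loss that the reader incurs in the previous round. Appendices A–C contain the proofs.

### 4.2 LOWER BOUND: MANY THRESHOLDS ON ONE CLOCK

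Each token of the hard target has a random *type* and a field element. Tokens of one type lie on a random codeword of a linear code assigned to that type. Until enough tokens of the type are visible, the proposed field elements are almost all uniform. After that threshold, a uniform proposal matches the codeword with probability $1/f$, where $f$ is the field size.

Every reader sees the types in nearly equal numbers. The heads can therefore be made useless at unbalanced contexts at almost no cost in loss, and the selector must advance all types together. We space the thresholds so that some type is always just below its own. That type limits the round to an $O(1/f)$ fraction of the hidden coordinates, however the subset is chosen.

This takes about $f$ types, up to logarithmic factors. The vocabulary then has size about $f^2$, and the depth is about $f$. Appendix D gives the construction.

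## 5 THE CRITICAL BUDGET GROWS WITH THE DEPTH

For select-first sampling of noisy pairs at fixed depth $K$, the critical loss has order $n^{-1/[2(K-1)]}$ (Anonymous, 2027). With selection and a growing depth, we can determine the threshold over all targets, including its leading constant.

**Corollary 7 (Sharp accuracy threshold).** *Fix $\varepsilon\in(0,1)$. Along any sequence with $n\ge3$ and $\ln(q\ln n)=o(\ln K)$,*

$$B^*_{n,q,K}(\varepsilon)=(1+o(1))\,\varepsilon\ln K. \tag{12}$$

*The same formula holds if the heads in (3) are required to be coherent.*

The converse already holds for a single token, where it is the familiar cost of approximate rejection sampling (Block & Polyanskiy, 2023). In this range of depths, a sequence with arbitrary dependence tolerates the same total loss as one token, to first order.

## 6 RELATED WORK AND DISCUSSION

**The closest result.** We take the selection interface and the accuracy question from Anonymous (2027). Its Theorem 12 uses rejection sampling to obtain an unbiased pilot from identically distributed proposals. Rule (5) updates the desired law after every acceptance, which lets it create dependence inside a round. Our results cover arbitrary targets and nonexchangeable or incoherent errors. On that paper's own class, its three-round bound is better.

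**Select-first depth.** Wen et al. (2026) determine the depth of deterministic adaptive rules under forward KL for several families. Their bounds include $\Theta(\sqrt n)$ for one-hot blocks and $\Theta(n/\log n)$ for binary codebook mixtures. Proposition 6 adapts their one-hot example to TV error and randomized policies. Private randomization can help select-first policies on particular targets (Li et al., 2026; Wu, 2026). The proposition shows that it cannot replace selection.

Webb et al. (2026) show that a product step cannot match a dependent group, and that per-position predictions cannot certify independence. There is no conflict with Theorem 3. Our accepted values are not a product given the accepted set, and the selector consults conditionals at further contexts. Jiang et al. (2025) obtain expressivity results by designing the predictor, whereas our heads are prescribed.

**Speculative sampling and the cost of the selector.** Speculative verification replaces the first rejected token by a residual draw and then restarts (Leviathan et al., 2023; Guo & Ermon, 2025; Li & Shen, 2026). When every round of oracle queries is charged, $\widetilde O(\sqrt n)$ rounds suffice for any binary law (Anari et al., 2025), and $\widetilde\Omega(n^{1/3})$ can be necessary (Anari et al., 2024).

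The latter bound implies that no selector as general as (5) can be implemented with polylogarithmically many rounds of polynomially many head queries. The exact scan uses at most $qn$ single-coordinate queries in expectation, made sequentially. Whether a trained critic can imitate it cheaply on natural data is not addressed here.

**Ingredients from earlier work.** The acceptance step is von Neumann's (1951). Ignorable selection is the missing-at-random principle of Rubin (1976). Our potential is an exponential form of the standard logarithmic barrier. Linear codes serve as hard instances in Anari et al. (2024) and Chen et al. (2026). Approximate oracles that are uninformative on rarely visited inputs appear in query lower bounds such as Chen & Wang (2026). The new steps are the martingale bounds on acceptance, the transfer of loss between rounds, and the interleaved thresholds.

**Token size.** Suppose each token is split into $\lceil\log_2q\rceil$ bits, and a coherent model supplies heads for the bits. Theorem 3(a) then gives exact sampling in at most $\log_2(n\lceil\log_2q\rceil)+2$ expected rounds. This is a worst-case argument for sub-token masking of the kind proposed by Chao et al. (2025).

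**Scope and limitations.** For coherent heads and selectors that need not be interruptible, our bounds are $\Omega(\log n)$ and $O(\sqrt q\log n)$. We do not know whether such selectors can achieve polylogarithmic dependence on $q$. The logarithmic factors in (4) are also open, as is the need for a linear factor $q$ in exact sampling. Theorem 4 requires accuracy in every adaptive order, which the usual training loss does not certify for incoherent heads. We make no claim about confidence ranking. For large text vocabularies and short sequences, our upper bounds can exceed $n$.

## A READERS, SIMULATION, AND A POTENTIAL

### A.1 The posterior of a reader

A reader's *transcript* records its decisions, its random choices, and the revealed values. Let $\mathcal F_s$ and $z_s$ be the transcript and the context after $s$ steps. For a revealed coordinate, $p_i(\cdot\mid z)$ is a point mass.

**Lemma 8.** *At every almost surely finite stopping time $\tau$, the law of $X$ given $\mathcal F_\tau$ is $P(\cdot\mid z_\tau)$. In particular, $p_i(\cdot\mid z_s)$ is a bounded martingale.*

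*Proof.* Given $X=x$, a transcript has probability zero if $x$ contradicts its revealed values. Otherwise its probability is a product of the reader's decision probabilities, which does not depend on $x$. Apply Bayes' rule. □

### A.2 Simulating a reader by a selector

Our readers group their steps into rounds and reveal coordinates through *attempts*. An attempt on a hidden coordinate $i$ reveals it with a probability $\alpha$ determined by the transcript. By Lemma 8, its outcome is the symbol $y$ with probability $\alpha v(y)$, where $v$ is the current conditional law of $X_i$. Otherwise it reveals nothing.

A selector simulates such a reader as follows. It follows the same scheduling rules and treats accepted proposals as revealed values. Its transcript omits the values of proposals that it has not accepted. Let $\mu_i$ be the conditional law of $Y_i$ given this transcript. At the start of a round, $\mu_i$ is the head. At an attempt, the selector accepts with probability

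$$\min\{1,\ \alpha v(Y_i)/\mu_i(Y_i)\}. \tag{13}$$

At the end of the round it commits the accepted proposals. Accepted symbols have $v(y)>0$, so the context stays supported. Define the *shortfall* of the attempt by

$$\delta=\sum_y\big(\alpha v(y)-\mu_i(y)\big)_+. \tag{14}$$

**Lemma 9.** *(a) After a rejection, the new conditional law of $Y_i$ is at least $\mu_i-\alpha v$ pointwise. The laws of the other proposals are unchanged.*

*(b) The selector and the reader can be coupled so that their transcripts over $K$ rounds differ with probability at most $\mathbb E\sum\delta$. The sum is over the attempts in these rounds. The expectation is under the reader, and shortfalls are counted only at transcripts that both processes can produce.*

*(c) If the selector commits all remaining proposals in round $K$, then*

$$\mathrm{TV}(P,Q_h^\pi)\le\mathbb E\sum\delta+\mathbb P(\text{the reader is unfinished after }K\text{ rounds}). \tag{15}$$

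*Proof.* Given the preceding transcript, the likelihood of an outcome depends on only one proposal. By induction, the unaccepted proposals remain conditionally independent. An attempt accepts $y$ with probability $\min\{\mu_i(y),\alpha v(y)\}$. After a rejection, the law of $Y_i$ is $(\mu_i-\alpha v)_+$ divided by a number at most one. This proves (a).

The outcome laws of the two processes at an attempt have TV distance exactly $\delta$. Couple them maximally while the transcripts agree, and use the same scheduling randomness. Summing over the position of the first disagreement proves (b). If the transcripts agree and the reader has finished, the selector outputs $X$. This proves (c). □

### A.3 The potential

Fix $0<\theta\le1$ and put $\eta=\theta/q$. For a law $u$ on $\Sigma$, define

$$W(u)=\prod_{y\in\Sigma}\big(u(y)+\eta\big)^{1/(2q)}. \tag{16}$$

This is the square root of a geometric mean, so it is concave. It lies between $\sqrt\eta$ and $\sqrt{1/q+\eta}$. Hence

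$$\max W/\min W\le\sqrt{2/\theta}. \tag{17}$$

For two laws $u,v$, consider the $q$ ratios $(v(y)+\eta)/(u(y)+\eta)$. Write $\rho$ for their maximum and $\bar\rho$ for their average. Then $\rho\ge1$. If $v$ is random with mean $u$, then $\mathbb E\bar\rho=1$.

**Lemma 10.** *For all laws $u,v$ and all $a\ge0$,*

$$a\,\frac{W(v)}{W(u)}\le\frac12\Big[\Big(1+\frac1q\Big)a^2+\bar\rho-\frac\rho{2q}\Big],\qquad\frac{W(v)}{W(u)}\le\frac{1+\bar\rho}2. \tag{18}$$

*Proof.* The geometric mean of the ratios is $G=(W(v)/W(u))^2$. Halving one largest ratio and applying the arithmetic–geometric mean inequality gives $2^{-1/q}G\le\bar\rho-\rho/(2q)$. Now use

$$2a\sqrt G\le2^{1/q}a^2+2^{-1/q}G,\qquad2^{1/q}\le1+1/q.$$

The second bound follows from $G\le\bar\rho$. □

## B PROOF FOR COHERENT HEADS

We prove Theorem 3, renaming $R$ as $P$. The reader scans the hidden coordinates once per round and attempts each with the probability $\alpha$ in (5). Each coordinate is attempted at most once in a round, so $\mu_i=u$ at its attempt. Rule (5) is therefore the simulation (13).

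Since $u$ and $v$ both sum to one, $\alpha\le1$. The first attempt of a round has $v=u$ and $\alpha=1$. The reader thus finishes within $n$ rounds and makes at most $n^2$ attempts.

### B.1 Exact sampling

For $\eta=0$ we have $\alpha v\le u$, so every shortfall vanishes. The two transcripts have the same law, and the output has law $P$.

Condition on the start of a round in which $i$ is hidden. By Lemma 8, its conditional law $v$ at its attempt has mean $u$. In particular, $v$ vanishes almost surely wherever $u$ does. Bounding the maximum $1/\alpha$ by a sum gives (10). Thus $\mathbb E\alpha\ge1/q$, and $i$ survives $K$ rounds with probability at most $(1-1/q)^K$. A union bound proves (6).

Summing the tail gives

$$\mathbb ET\le\sum_{K\ge0}\min\{1,n(1-1/q)^K\}\le\lceil q\ln n\rceil+q.$$

For $q=2$, put $x=\lceil\log_2n\rceil-\log_2n\in[0,1)$. The sum equals $\log_2n+x+2^{1-x}$, which is at most $\log_2n+2$. Each coordinate is attempted at most $q$ times in expectation, which gives the query count stated in Section 6.

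### B.2 Smoothed sampling

Take $\theta=\varepsilon/(2n^2)$, so that $\eta=\theta/q$ and $\alpha=1/\rho$. Since $\alpha v(y)\le u(y)+\eta$, each shortfall is at most $\theta$. Their sum is at most $\varepsilon/2$.

Apply Lemma 10 with $a=1-1/\rho$. We have $(1+1/q)a^2\le1+1/q-1/\rho$. For $q\ge2$, we also have $\sqrt{2/q}-1/q\ge1/\sqrt{2q}$. Together with (11), these give

$$\Big(1-\frac1\rho\Big)\frac{W(v)}{W(u)}\le\frac{1+\bar\rho}2-\frac1{\sqrt{8q}}. \tag{19}$$

Fix $i$. Let $H_t$ indicate that it is hidden at the start of round $t$, and let $u_t$ be its conditional law at that time. Its attempt in round $t$ fails with probability $1-1/\rho$ and leaves its conditional law equal to $v$. By Lemma 8 and concavity, the rest of the round cannot increase the expectation of $W$. Conditional on the start of round $t$, therefore,

$$\mathbb E\big[H_{t+1}W(u_{t+1})\big]\le H_t\,\mathbb E\big[(1-1/\rho)W(v)\big]\le e^{-1/(3\sqrt q)}H_tW(u_t). \tag{20}$$

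The last step uses (19) and $\mathbb E\bar\rho=1$. Iterating, applying (17), and summing over $i$ bounds the probability that the reader is unfinished after $K$ rounds by

$$n\sqrt{2/\theta}\;e^{-K/(3\sqrt q)}\le\frac{2n^2}{\sqrt\varepsilon}\Big(\frac\varepsilon{2n}\Big)^2\le\frac\varepsilon2.$$

Lemma 9(c) proves the TV bound.

With probability at least $1-\varepsilon$, this coupling also makes the entire sequences of end-of-round contexts agree. Stopping the reader at a stopping time and completing from the conditional law gives exactly $P$, by Lemma 8. Hence the selector is $\varepsilon$-interruptible. □

## C PROOF FOR ARBITRARY HEADS

We prove Theorem 4, and may assume $D(P,h)<\infty$. Put

$$\theta=\frac\varepsilon{4nK},\quad\eta=\frac\theta q,\quad\Lambda=\ln\frac1\theta,\quad L=\Big\lceil\log_2\frac1\theta\Big\rceil,\quad A=8\sqrt q,$$

$$\lambda_+=\frac1{2AML},\qquad\lambda_-=\theta\lambda_+,\qquad g=1+\frac1M.$$

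Condition (7) implies $\Lambda\ge2$ and $L\le2\Lambda$.

### C.1 A reader with memoryless rounds

Each hidden coordinate has a rate $\lambda_i$, initially $\lambda_-$. At the start of a round, every hidden coordinate is *active*, and $u_i$ denotes its conditional law under $P$. The reader repeats the following step.

1. Draw $I$ uniformly from $\{0,1,\dots,n\}$. If $I=0$, end the round.
2. If $I$ is an active coordinate, attempt it with probability $\lambda_I$. A revealed coordinate is no longer active.
3. After a reveal, *freeze* every active $i$ whose current conditional law $v_i$ satisfies $v_i(y)+\eta>A(u_i(y)+\eta)$ for some $y$. It is inactive for the rest of the round.

When the round ends, each active coordinate receives the rate $\min\{g\lambda_i,\lambda_+\}$, and each frozen coordinate receives $\lambda_-$. The selector is the simulation of Appendix A.2.

Let $N_{i,t}$ count the draws of $i$ in round $t$. It is independent of $X$ and of the earlier rounds. Also $\mathbb P(N_{i,t}\ge k)=2^{-k}$, so $\mathbb EN_{i,t}=1$.

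### C.2 The shortfall in one round

Fix a round $t$, starting at context $z_t$, and a hidden coordinate $i$. Write $u=p_i(\cdot\mid z_t)$ and $h=h_i(\cdot\mid z_t)$, and let $\lambda_{i,t}$ be the rate. Define the exceptional symbols by

$$E_{i,t}=\{y:\ u(y)<\eta\ \text{ or }\ h(y)<u(y)/M\}.$$

The function $\psi(x)=x-1-\ln x$ is nonnegative and exceeds $\ln M-1$ for $x<1/M$. Moreover, $\ell_i(z_t)\ge\sum_{u(y)>0}u(y)\psi(h(y)/u(y))$. Hence

$$u(E_{i,t})\le\theta+\frac{\ell_i(z_t)}{\ln M-1}. \tag{21}$$

For $y\notin E_{i,t}$, every attempt on the active coordinate $i$ requests mass

$$\lambda_{i,t}v_i(y)\le\lambda_+A\big(u(y)+\eta\big)\le2\lambda_+AM\,h(y)=h(y)/L.$$

By Lemma 9(a), we have $\mu_i(y)\ge h(y)/L$ at each of the first $L$ attempts. These symbols therefore cause no shortfall in those attempts. The shortfall of each such attempt is at most $\lambda_{i,t}v_i(E_{i,t})$.

By Lemma 8, $v_i(E_{i,t})$ is the conditional probability that $X_i\in E_{i,t}$. Given the start of the round, the expected total of these shortfalls is thus at most

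$$\lambda_{i,t}\,\mathbb E\big[N_{i,t}\mathbf 1\{X_i\in E_{i,t}\}\big]=\lambda_{i,t}\,u(E_{i,t}). \tag{22}$$

Any later attempt has shortfall at most one. The expected number of later attempts is at most $\sum_{k>L}2^{-k}\le\theta$.

### C.3 Charging the previous round

If $t=1$, or if $i$ was frozen in round $t-1$, then (22) is at most $\lambda_-\le\theta$. Otherwise $i$ was active at the end of round $t-1$, and $\lambda_{i,t}\le g\lambda_{i,t-1}$. In that case (21) bounds (22) by

$$\theta+\frac{g\,\lambda_{i,t-1}\,\ell_i(z_t)}{\ln M-1}.$$

Just before step $s$, let $J_s=\sum_{i\text{ active}}\lambda_i\ell_i(z)$, where $z$ is the current context. This step ends the round with probability $1/(n+1)$. It reveals each active coordinate $i$ with probability $\lambda_i/(n+1)$. Summing over the steps of the first $K$ rounds gives

$$\mathbb E\sum_sJ_s\mathbf 1\{I_s=0\}=\frac1{n+1}\,\mathbb E\sum_sJ_s=\mathbb E\sum_{\text{reveals}}\ell_i(z)\le D(P,h). \tag{23}$$

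The left side includes all the terms $\lambda_{i,t-1}\ell_i(z_t)$ above. Since $g/(\ln M-1)\le1/(\ln M-2)$, we obtain

$$\mathbb E\sum\delta\le2nK\theta+\frac{D(P,h)}{\ln M-2}. \tag{24}$$

### C.4 The reader finishes

Fix $i$. Classify each round at whose end it remains hidden:

- The round is *frozen* if $i$ was frozen in it.
- It is *idle* if $i$ is still active at its end and had rate $\lambda_+$.
- It is a *warm-up* round otherwise.

Let $F$ and $V$ count the frozen and idle rounds among the first $K$.

**Frozen rounds.** Let $u$ be the conditional law of $X_i$ at the start of a round. Let $v$ be its law when it is frozen, or at the end of the round if it is not frozen. Then $\mathbb Ev=u$.

On freezing, $\rho>8\sqrt q$. For $a=e^{1/(2\sqrt q)}$ and $q\ge2$, we then have

$$(1+1/q)a^2\le(1+1/q)(1+2/\sqrt q)\le1+4/\sqrt q\le1+\rho/(2q).$$

Apply the first bound of Lemma 10 on freezing and the second bound otherwise. This gives

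$$a^{\mathbf 1\{\text{frozen}\}}\,W(v)/W(u)\le(1+\bar\rho)/2.$$

The right side has mean one, and concavity handles the rest of the round. Thus $W$ multiplied by $a$ raised to the number of frozen rounds so far is a supermartingale across rounds. By (17) and Markov's inequality,

$$\mathbb P(F\ge4\sqrt q\,\Lambda)\le\sqrt{2/\theta}\;e^{-2\Lambda}\le\theta. \tag{25}$$

**Idle rounds.** Consider a round in which $i$ starts hidden with rate $\lambda_+$. At every step while it is active, the probability of revealing it is $\lambda_+$ times the probability of ending the round. Summing over steps gives $\mathbb P(\text{revealed})=\lambda_+\mathbb P(\text{idle})$.

The factor $\mathbf 1\{i\text{ stays hidden}\}(1+\lambda_+)^{\mathbf 1\{\text{idle}\}}$ therefore has conditional mean one. In the other rounds it is at most one. Multiplying over rounds yields

$$\mathbb P\big(i\text{ is hidden after }K\text{ rounds},\ V\ge2\Lambda/\lambda_+\big)\le(1+\lambda_+)^{-2\Lambda/\lambda_+}\le\theta. \tag{26}$$

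**Counting rounds.** At the start, and after each frozen round, there are at most $w=\lceil\Lambda/\ln g\rceil$ warm-up rounds before the next freeze. Here $w+1\le3M\Lambda$. If $i$ survives all $K$ rounds outside the events in (25) and (26), then

$$K\le(F+1)(w+1)+V\le15M\sqrt q\,\Lambda^2+64M\sqrt q\,\Lambda^2.$$

This contradicts (7). The reader is therefore unfinished with probability at most $2n\theta$. Combining this with (15) and (24) proves (8), because $2nK\theta+2n\theta\le\varepsilon$. □

## D PROOF OF THE VOCABULARY LOWER BOUND

### D.1 Parameters and target

Put $\kappa=\lfloor(\ln n)/20\rfloor$. If $q\le5\cdot4^5\kappa$, the right side of (9) is $O(c_\varepsilon\ln n)$. Both claims of Theorem 5 then follow from Proposition 6, with exact heads.

Otherwise, let $b\ge5$ be the largest integer with $\kappa b4^b+1\le q$. Define

$$f=2^b,\qquad m=\kappa bf,\qquad\sigma=\frac1{bf},\qquad\Delta=\lceil n^{2/3}\rceil.$$

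The vocabulary has room for $[m]\times\mathbb F_f$ and one further symbol $\bot$. Maximality of $b$ gives $4\kappa(b+1)f^2\ge q$, and $b+1\le\log_2q$. Hence

$$\kappa f\ge\tfrac12\sqrt{q\kappa/\log_2q}. \tag{27}$$

Set $r_j=n(1-\sigma)^j$ for $0\le j\le m$, and $k_j=\lceil(n-r_j)/m\rceil+3\Delta$ for $1\le j\le m$. For large $n$, we have $k_j\le n$. Since $\sigma m=\kappa$ and $mf\le q\le n^{1/5}$, we also have

$$4mfb\Delta\le n^{9/10}\le ne^{-2\kappa}\le r_m\le ne^{-\kappa}. \tag{28}$$

For each $j$, fix a matrix $G_j\in\mathbb F_f^{k_j\times n}$ such that

$$\text{every set of }k_j\text{ columns has rank greater than }k_j-\Delta. \tag{29}$$

Such a matrix exists. If (29) fails, some $\Delta$ columns lie in the span of $k_j-\Delta$ others. For a uniformly random matrix, each of the at most $3^n$ choices of these two sets has probability at most $f^{-\Delta^2}$. The total is less than one for large $n$.

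Draw independent uniform messages $\xi_j\in\mathbb F_f^{k_j}$ and independent uniform types $t_1,\dots,t_n\in[m]$. The target is the law of

$$X_i=\big(t_i,\ (\xi_{t_i}G_{t_i})_i\big),\qquad i\in[n]. \tag{30}$$

Given a supported context, the hidden types remain independent and uniform, and they are independent of the messages. Each message is uniform on the solutions of the linear equations imposed by the visible tokens of its type.

Consider a context with $r$ hidden coordinates and $c_j$ visible tokens of type $j$. Call it *good* if it is supported and

$$|c_j-(n-r)/m|\le\Delta\qquad\text{for every }j. \tag{31}$$

Call it *bad* otherwise.

### D.2 One round between good contexts

**Lemma 11.** *At a good context with $r>r_m$ hidden coordinates, draw proposals from the exact heads. With probability at least $1-2^{-\Delta}$, every subset of proposals that yields a good context has size at most $10r/f$.*

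*Proof.* Choose $j$ with $r_j<r\le r_{j-1}$. Then $0<r-r_j\le\sigma r$. By (31), the distance $d=k_j-c_j$ to this type's threshold satisfies

$$2\Delta\le d\le5\Delta+\sigma r/m.$$

Let $\mathcal V$ be the span of the $c_j$ columns of $G_j$ at the visible positions of type $j$. Extending these columns to a set of $k_j$ columns and applying (29) gives $\dim\mathcal V>c_j-\Delta$. So at most $f^{d+\Delta}$ messages $\xi_j$ are consistent with the context.

Also $\dim\mathcal V\le c_j\le k_j-\Delta$. By (29), $\mathcal V$ contains fewer than $k_j$ columns of $G_j$. Thus fewer than $d$ hidden positions have their column in $\mathcal V$.

At every other hidden position, the head gives each symbol of type $j$ probability $1/(mf)$. For a fixed consistent message, the number of these positions whose proposal has type $j$ and matches its codeword is binomial, with mean at most $r/(mf)$. A binomial variable with mean $\nu$ is at least $a$ with probability at most $(e\nu/a)^a$, which is at most $2^{-a}$ when $a\ge6\nu$. Take

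$$a=\frac{6r}{mf}+b(d+\Delta)+\Delta.$$

By a union bound, with probability at least $1-2^{-\Delta}$ no consistent message has $a$ such matches. On this event, every supported extension adds at most $d+a$ tokens of type $j$.

Suppose a good extension adds $s$ tokens in all. Condition (31) at both contexts forces at least $s/m-2\Delta$ of them to have type $j$. Therefore

$$\frac sm\le d+a+2\Delta\le\frac{6r}{mf}+\frac{(b+1)\sigma r}m+(6b+8)\Delta\le\frac{8r}{mf}+8b\Delta.$$

By (28), $8mb\Delta\le2r/f$. Hence $s\le10r/f$. □

Now suppose $K<\kappa f/20$, and that the heads are exact at good contexts. Since $f\ge32$,

$$n(1-10/f)^K\ge ne^{-20K/f}>ne^{-\kappa}\ge r_m.$$

A path that stays at good contexts, and on which Lemma 11 never fails, therefore cannot finish in $K$ rounds. Consequently,

$$\text{every }K\text{-round selector reaches a bad context with probability at least }1-K2^{-\Delta}. \tag{32}$$

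The lemma controls all subsets at once, so (32) allows any use of the proposals, the history, and private randomness.

### D.3 A test of the output

Let $\mathcal A$ be the set of supported full vectors whose type counts are all within $\Delta/2$ of $n/m$. Hoeffding's inequality gives $P(\mathcal A)\ge1-2me^{-\Delta^2/(2n)}=1-o(1)$.

**Part (a).** Use exact heads at good contexts. At bad contexts, use

$$h_i(\cdot\mid z)=(1-e^{-n})\,\delta_\bot+e^{-n}\,\mathrm{Unif}(\Sigma).$$

For any reader, the successive revealed types are independent and uniform. By Hoeffding's inequality and a union bound, it ever reaches a bad context with probability at most $2mne^{-2\Delta^2/n}$. Each reveal at such a context costs at most $n+\ln q\le2n$, and all other reveals cost zero. Thus, for large $n$,

$$D(P,h)\le4n^4e^{-2n^{1/3}}\le e^{-n^{1/3}}.$$

Except with probability $nKe^{-n}$, every proposal made at a bad context is $\bot$. If the first bad context is complete, it lies outside $\mathcal A$. Otherwise the selector's next nonempty commitment contains $\bot$, and the output again lies outside $\mathcal A$. By (32), $Q_h^\pi(\mathcal A)=o(1)$, uniformly over selectors.

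**Part (b).** Use exact heads, and interrupt at the first bad context, or at the end if there is none. An unsupported context has no completion in $\mathcal A$. At a supported bad context, some type violates (31). Serial completion adds $\mathrm{Bin}(r,1/m)$ tokens of that type. Except with probability $2e^{-\Delta^2/(2n)}$, this count is within $\Delta/2$ of $r/m$, so the result lies outside $\mathcal A$. By (32), the interrupted output lies in $\mathcal A$ with probability $o(1)$.

In both cases, $K<\kappa f/20$ forces TV error $1-o(1)$. Inequality (27) completes the proof of Theorem 5. □

## E PROOF OF THE LENGTH LOWER BOUND AND SEPARATION

Put $r=\lfloor\sqrt n\rfloor$ and $d=\lfloor(1-\varepsilon)r/2\rfloor$. Take $d$ independent blocks of length $r$. Each is uniform on the $r+1$ binary strings with at most one $1$. All other coordinates equal zero.

Let $\mathcal A$ be the event that every block contains exactly one $1$. Then $P(\mathcal A)\ge1-d/(r+1)\ge(1+\varepsilon)/2$. TV error at most $\varepsilon$ therefore requires

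$$Q_h^\pi(\mathcal A)\ge(1-\varepsilon)/2. \tag{33}$$

In a block with no committed $1$ and $s$ hidden coordinates, each head gives the symbol $1$ probability $1/(s+1)$. Once a block contains two $1$s, the event $\mathcal A$ is impossible. We may thus let the heads act blockwise at all contexts without changing its probability.

**All selectors.** In a block with no committed $1$, a round proposes no $1$ with probability $(1-1/(s+1))^s\ge1/e$. Given the past, these events are independent across blocks. They can therefore be coupled to contain independent events of probability $1/e$, one for each block and round. A block for which all $K$ of these events occur never receives a $1$. Hence

$$Q_h^\pi(\mathcal A)\le(1-e^{-K})^d\le\exp(-de^{-K}).$$

With (33), this gives $K\ge\frac12\ln n-O_\varepsilon(1)$.

**Select-first policies.** The action set is a product over blocks, the transitions are independent, and $\mathbf 1_{\mathcal A}$ is a product of nonnegative factors. By backward induction, the largest probability of $\mathcal A$ is the $d$th power of the one-block optimum. A deterministic policy attains that optimum.

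Until it sees a $1$, such a policy uses fixed batch sizes $s_1,\dots,s_K$ with sum $r$. Let $t^*$ be the first round at which their partial sum $S$ is at least $r/2$. Assume $r\ge4$ and $K\le r/4$.

Before any round $t\le t^*$, fewer than $r/2$ coordinates have been committed. Each was a $1$ with conditional probability at most $2/r$. The policy therefore reaches round $t$ without a $1$ with probability at least $(1-2/r)^{r/2}\ge1/4$. It then commits exactly two $1$s with probability at least $\binom{s_t}2/(e(r+1)^2)$.

These failure events are disjoint. By Cauchy–Schwarz,

$$\sum_{t\le t^*}\binom{s_t}2\ge\frac12\Big(\frac{S^2}K-S\Big)\ge\frac{r^2}{16K}.$$

Each block thus fails with probability at least $1/(300K)$, and $Q_h^\pi(\mathcal A)\le\exp(-d/(300K))$. By (33), either $K>r/4$ or $K=\Omega_\varepsilon(d)$. In both cases $K=\Omega_\varepsilon(\sqrt n)$. This proves Proposition 6. □

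## F COMBINING THE BOUNDS

**Proof of Theorem 2.** Apply Theorem 4 with accuracy $\varepsilon/2$, with $M=\exp(3+2/\varepsilon)$, and with $K=\lceil720M\sqrt q\ln^2n\rceil$. For large $n$ and $q\le n^{1/5}$, we have $\ln(8nK/\varepsilon)\le3\ln n$, so (7) holds. For $B\le1$, the error in (8) is at most $\varepsilon$.

For the lower bound, apply Theorem 5(a) and Proposition 6 with accuracy $(1+\varepsilon)/2$. Both witnesses have loss at most $B$, and $\ln n/\ln q\ge5$. The larger of the two lower bounds is at least half their sum. □

**Proof of Corollary 7.** Apply Theorem 4 with accuracy $1/\ln K$ and

$$M=\frac K{80\sqrt q\,\ln^2(4nK\ln K)}.$$

The hypothesis gives $K\to\infty$ and $\ln M=(1-o(1))\ln K$. Hence

$$B^*_{n,q,K}(\varepsilon)\ge(\varepsilon-1/\ln K)(\ln M-2)=(1-o(1))\,\varepsilon\ln K.$$

Conversely, make all coordinates but one constant, with exact heads. At the remaining coordinate, let the target be $\mathrm{Ber}(a)$ and the model be $\mathrm{Ber}(\beta)$, where

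$$a=\varepsilon+\frac2{\ln K},\qquad\beta=\frac1{K\ln K}.$$

These heads are coherent, and their loss is at most

$$a\ln(1/\beta)-\ln(1-\beta)=(1+o(1))\,\varepsilon\ln K.$$

In $K$ rounds, a $1$ is proposed at that coordinate with probability at most $K\beta$. Every selector therefore has TV error at least $a-K\beta=\varepsilon+1/\ln K$. Monotonicity in the budget completes the proof. □
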